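\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ep}{\mathrm{ep}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\textbf{A short proof of the limit theorem for combining main and
validation data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large dataset that lacks some confounders can sharpen a causal estimate
computed from a validation sample that records them. Yang and Ding justify this
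by a joint limit theorem for asymptotically linear estimators on nested samples.
We prove their theorem from one identity for the sampling indicators and one
expansion of a characteristic function. The proof cites no central limit theorem,
needs only second moments, and covers every limiting sampling fraction in $[0,1]$
without separating cases. It extends to any number of overlapping sources. The
identity fails for matching weights, and we show that the covariance formulas in
the companion theorem for matching estimators omit two terms. We prove the
corrected version.
\end{abstract}

\noindent\textit{Keywords:} Characteristic function; Control variate; Matching;
Missing confounder; Two-phase sampling.

\section{Introduction}

Large observational databases seldom record every confounder, although the
missing ones can often be measured on a subsample. \citet{YD} start from a
consistent estimator based on this validation sample. They also compute an
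estimator that ignores the extra confounders, once on the validation sample and
once on the whole database, and use the difference as a control variate. Their
main result, Theorem 1, gives the joint normal limit of the initial estimator and
this difference for asymptotically linear estimators. Their Proposition 1 turns
the limit into an efficiency gain, and their Theorem 2 is a counterpart for
matching. We follow the numbering of the arXiv version.

The construction descends from the regression estimator in double sampling
\citep{Cochran} and its extension to regression models by \citet{CC}.
\citet{Guo} develop it for other kinds of auxiliary data. It has reappeared in
prediction-powered inference. \citet{Gronsbell} analyze Z-estimators when units
are labeled independently with a fixed probability in $(0,1)$. The summands are
then identically distributed, but this design excludes validation samples of fixed
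size and vanishing sampling fractions. \citet[Theorem 2.1]{Zou} obtain the limit
of the combined estimator for fixed sample sizes and a scalar control variate.

In this article, we prove Theorem 1 of \citet{YD} at full strength in half a page
(Section \ref{s:main}). The original proof finds the two nontrivial covariance
blocks from two different decompositions, and refers to the central limit theorem
for normality. We keep the statistic as a single weighted sum and read off the
normality and the whole covariance matrix from its characteristic function. The
ingredients are classical. The weights are those of augmented inverse probability
weighting \citep{RRZ}, and \citet[Proposition 2]{YD} and
\citet[Section 2.3]{Zou} use them to relate the method to missing data. Normality
of weighted sums is the theorem of \citet{HS}, and the expansion is the one in
L\'evy's proof of the central limit theorem. Our contribution to this theorem is
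only a shorter arrangement of these ingredients.

The same viewpoint exposes a problem with matching. Theorem 2 of \citet{YD} is
false as stated, and we prove a corrected version. That proof is longer, and the
proof of the main theorem does not depend on it. It draws on the cone argument of
\citet{Stone}, the local Poisson approximation of \citet{PY}, and successive
conditioning as in \citet{AI06,AI12}. For a single sample, \citet{CH} prove that
the variance of the matching estimator converges and compute its limit. We need
the joint behavior of three matchings, on two samples and two sets of covariates.

Throughout, ``IID'' means independent and identically distributed, $|\cdot|$ is the
Euclidean norm, and $\ii$ is the imaginary unit. Limits are taken as
$n_2\to\infty$. All proofs are in the supplementary material after the references.

\section{Basic setup}

\subsection{Notation: two nested samples}

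Each unit has a binary treatment $A$, covariates $(X,U)$, potential outcomes
$Y(0)$ and $Y(1)$, and an observed outcome $Y=Y(A)$. The target is
$\tau=E\{Y(1)-Y(0)\}$. We observe $(A,X,Y)$ on a main sample $\cS_1$ of size
$n_1$, and $U$ only on a validation sample $\cS_2\subset\cS_1$ of size $n_2$.
Write $I_j=1(j\in\cS_2)$ and $r=n_2/n_1$. Sums with no stated range run over
$j\in\cS_1$.

\begin{assumption}[Sampling]\label{a:srs}
The units of $\cS_1$ are IID, $\cS_2$ is a simple random sample from $\cS_1$
drawn independently of their values, and $r\to\rho\in[0,1]$.
\end{assumption}

Because the units are IID, each sum studied below has the same law whichever set
$\cS_2$ is drawn. We therefore treat the $I_j$ as constants.

\subsection{The estimators}

Let $\hat\tau_2$ estimate $\tau$ from the validation sample. For $d=1,2$, let
$\hat\tau_{d,\ep}$ be an error-prone estimator that uses only $(A,X,Y)$ on
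$\cS_d$. Both estimate a vector $\tau_\ep\in\mathbb R^L$, which need not be
related to $\tau$. The property to be established is the convergence in
distribution
\begin{equation}\label{e:joint}
n_2^{1/2}\begin{pmatrix}\hat\tau_2-\tau\\
\hat\tau_{2,\ep}-\hat\tau_{1,\ep}\end{pmatrix}
\to\N\left\{0,\begin{pmatrix}v_2&\Gamma^\T\\ \Gamma&V\end{pmatrix}\right\}.
\end{equation}
Given consistent estimators $\hat\Gamma$ and $\hat V$, the combined estimator is
$\hat\tau=\hat\tau_2-\hat\Gamma^\T\hat V^{-1}(\hat\tau_{2,\ep}-\hat\tau_{1,\ep})$.

\section{Methodology and main results}

\subsection{A general strategy}

Up to the factor $1/n_2$, a validation mean gives unit $j$ the weight $I_j$, and
a validation mean minus a main mean gives it the weight $I_j-r$. The latter
weights sum to zero, so
\begin{equation}\label{e:key}
\sum(I_j-r)^2=\sum I_j(I_j-r)=n_2(1-r).
\end{equation}
This identity supplies the factor $1-\rho$ in both $\Gamma$ and $V$. Once
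\eqref{e:joint} is known, the efficiency gain is immediate.

\begin{proposition}[Yang and Ding, Proposition 1]\label{p:gain}
If \eqref{e:joint} holds with $V$ nonsingular, then $\hat\tau$ is consistent and
$n_2^{1/2}(\hat\tau-\tau)\to\N(0,v_2-\Gamma^\T V^{-1}\Gamma)$ in distribution.
This variance is less than $v_2$ unless $\Gamma=0$.
\end{proposition}

\subsection{Asymptotically linear estimators}

Let $\psi=\psi(A,X,U,Y)$ and $\phi=\phi(A,X,Y)$ have mean zero and finite second
moments, with values $\psi_j$ and $\phi_j$ at unit $j$. Suppose that, for $d=1,2$,
\begin{equation}\label{e:lin}
\hat\tau_2-\tau=\frac1{n_2}\sum_{j\in\cS_2}\psi_j+o_P(n_2^{-1/2}),\qquad
\hat\tau_{d,\ep}-\tau_\ep=\frac1{n_d}\sum_{j\in\cS_d}\phi_j+o_P(n_d^{-1/2}).
\end{equation}
These expansions are the hypotheses (8) and (9) of the original theorem.

\begin{theorem}[Yang and Ding, Theorem 1]\label{t:main}
Under Assumption \ref{a:srs} and \eqref{e:lin}, the limit \eqref{e:joint} holds
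with
\[
v_2=\var(\psi),\qquad\Gamma=(1-\rho)\,\cov(\phi,\psi),\qquad
V=(1-\rho)\,\var(\phi).
\]
\end{theorem}

The dimension $L$ is arbitrary, the covariance matrix may be singular, and $\rho$
may equal $0$ or $1$.

\begin{remark}
The summands in \eqref{e:joint} have different laws inside and outside $\cS_2$,
and these laws change with the sample sizes. To complete the original appeal to
the central limit theorem, one can verify Lindeberg's condition. Alternatively,
one can apply the IID theorem to $\cS_2$ and to $\cS_1\setminus\cS_2$, join the
limits by independence, and treat separately the case where $n_1-n_2$ does not
diverge. Our proof has none of these steps, and \eqref{e:key} replaces the two
covariance calculations. The saving is modest in absolute terms, since the
original proof is short. Little more can be removed, however: Theorem
\ref{t:main} contains the IID central limit theorem, and our proof is the textbook
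proof of that special case with the weights carried along.
\end{remark}

\subsection{Matching estimators}

Let $\mu_a(X,U)$ and $\sigma_a^2(X,U)$ be the mean and variance of $Y$ given
$(A=a,X,U)$, and define $\mu_a(X)$ and $\sigma_a^2(X)$ likewise. Suppose that
treatment is ignorable given $(X,U)$, so that $\tau=E\{\mu_1(X,U)-\mu_0(X,U)\}$,
and take $\tau_\ep=E\{\mu_1(X)-\mu_0(X)\}$. The centered contrasts are
\[
\delta(X,U)=\mu_1(X,U)-\mu_0(X,U)-\tau,\qquad
\delta(X)=\mu_1(X)-\mu_0(X)-\tau_\ep .
\]

Fix $M\geq1$. Each unit of a sample is matched, with replacement, to its $M$
nearest units with the other treatment, or to all of them if there are fewer. Let
$K_{0j}$ count the uses of unit $j$ when $\cS_2$ is matched on $(X,U)$. For
$d=1,2$, let $K_{dj}$ count its uses when $\cS_d$ is matched on $X$. Put
$w_{kj}=1+K_{kj}/M$. Like \citet[equations (12)--(15)]{YD}, we consider
bias-corrected estimators that satisfy \eqref{e:lin} with $\psi_j$ and $\phi_j$
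replaced by
\begin{equation}\label{e:mat}
\begin{aligned}
\psi_j&=\delta(X_j,U_j)+(2A_j-1)w_{0j}\{Y_j-\mu_{A_j}(X_j,U_j)\},\\
\phi_{dj}&=\delta(X_j)+(2A_j-1)w_{dj}\{Y_j-\mu_{A_j}(X_j)\}.
\end{aligned}
\end{equation}
Their Assumptions 3 and S1 imply the following conditions.

\begin{assumption}\label{a:mat}
The covariates $X\in\mathbb R^p$ and $U\in\mathbb R^q$, with $p,q\ge1$, have a
joint Lebesgue density; $c\le P(A=1\mid X,U)\le1-c$ for some $c>0$; and
$E(|Y|^3\mid A,X,U)$ is bounded.
\end{assumption}

Write $\av{G}$ for the probability limit of $n_2^{-1}\sum_{j\in\cS_2}G_j$, and let
\[
\kappa_a(X)=\cov\{\delta(X,U),\mu_a(X,U)\mid A=a,X\}.
\]

\begin{theorem}\label{t:mat}
Under Assumptions \ref{a:srs} and \ref{a:mat}, the estimators described by
\eqref{e:mat} satisfy \eqref{e:joint} with
\begin{align*}
v_2&=\var\{\delta(X,U)\}+\av{w_0^2\sigma_A^2(X,U)},\\
\Gamma&=(1-\rho)\left[\cov\{\delta(X,U),\delta(X)\}
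+\av{w_0w_2\sigma_A^2(X,U)}\right]+\Delta_\Gamma,\\
V&=(1-\rho)\left[\var\{\delta(X)\}+\av{w_2^2\sigma_A^2(X)}\right]+\Delta_V,
\end{align*}
where
\[
\Delta_\Gamma=(1-\rho)E\{\kappa_1(X)-\kappa_0(X)\},\qquad
\Delta_V=\rho\,\av{(w_2-w_1)^2\sigma_A^2(X)},
\]
and $\Delta_V$ is read as zero if $\rho=0$. The probability limits exist. If
$0<\rho<1$ and $E\{\sigma_A^2(X)\}>0$, then $\Delta_V>0$.
\end{theorem}

Theorem 2 of \citet{YD} states these formulas without $\Delta_\Gamma$ and
$\Delta_V$, and its proof derives only $v_2$. The term $\Delta_V$ arises because a
validation unit has different match counts in the two samples, so its net weight
$w_{2j}-rw_{1j}$ does not obey \eqref{e:key}. Their Assumption S1 bounds the
conditional variances away from zero. Under it, the stated $V$ is therefore too
small whenever $0<\rho<1$. The term $\Delta_\Gamma$ arises because the residual
$Y-\mu_A(X)$ depends on $U$, and it persists at $\rho=0$.

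\begin{example}
Let $X$ and $U$ be uniform on $[0,1]$, $A$ a fair coin, and $\epsilon$ standard
normal, all independent, and let $Y(a)=aU+\epsilon$. Correct the bias with the true
regression functions, so that the expansions are exact once each treatment group
has $M$ units. Here $\kappa_1=\var(U)$ and $\kappa_0=0$, which gives
$\Delta_\Gamma=(1-\rho)/12$.
\end{example}

\section{Extension to multiple data sources}

For several main datasets, \citet[Section 4.3]{YD} take joint normality as an
assumption. For asymptotically linear estimators, our argument proves it. Let
$\cS_{1,1},\ldots,\cS_{1,D}$ be nonrandom subsets of $\cS_1$ that contain $\cS_2$,
with sizes $n_{1,1},\ldots,n_{1,D}$. Suppose that $\hat\tau_2$ is as in
\eqref{e:lin}. Suppose also that the $d$th error-prone estimator has an expansion
as in \eqref{e:lin} on both $\cS_2$ and $\cS_{1,d}$, with a centered,
square-integrable influence function $\phi^{(d)}(A,X,U,Y)$. Let $\hat\theta_d$ be
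its value on $\cS_2$ minus its value on $\cS_{1,d}$.

\begin{proposition}\label{p:multi}
Suppose that $n_2/n_{1,d}\to\rho_d$ and
$n_2|\cS_{1,d}\cap\cS_{1,d'}|/(n_{1,d}n_{1,d'})\to\rho_{dd'}$ for all $d$ and
$d'$. Then $n_2^{1/2}(\hat\tau_2-\tau,\hat\theta_1,\ldots,\hat\theta_D)$ has a
normal limit as in \eqref{e:joint}, with $v_2=\var(\psi)$ and blocks
\[
\Gamma_d=(1-\rho_d)\,\cov(\phi^{(d)},\psi),\qquad
V_{dd'}=(1-\rho_d-\rho_{d'}+\rho_{dd'})\,\cov(\phi^{(d)},\phi^{(d')}).
\]
\end{proposition}

\section{Discussion}

For asymptotically linear estimators, each covariance block is an inner product of
sampling weights times a covariance of influence functions. This is why one
calculation covers both nested and overlapping sources. Matching with a fixed
number of matches breaks the factorization but preserves joint normality, so
Proposition \ref{p:gain} still applies with the corrected $\Gamma$ and $V$. The
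bootstrap of \citet{YD} resamples estimates of the terms in \eqref{e:mat} and does
not use the analytic formulas, so the correction does not contradict it. We have
not examined their bootstrap theorems, their unequal probability designs, or
matching on discrete covariates.

\begin{thebibliography}{99}
\bibitem[Abadie and Imbens(2006)]{AI06} Abadie, A. and Imbens, G. W. (2006).
Large sample properties of matching estimators for average treatment effects.
\textit{Econometrica} 74, 235--267.
\bibitem[Abadie and Imbens(2012)]{AI12} Abadie, A. and Imbens, G. W. (2012).
A martingale representation for matching estimators.
\textit{J. Amer. Statist. Assoc.} 107, 833--843.
\bibitem[Chen and Han(2024)]{CH} Chen, S. and Han, F. (2024). Limit theorems of
matching estimators with a fixed number of matches. arXiv:2411.05758, revised 2026.
\bibitem[Chen and Chen(2000)]{CC} Chen, Y.-H. and Chen, H. (2000). A unified
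approach to regression analysis under double-sampling designs.
\textit{J. R. Stat. Soc. B} 62, 449--460.
\bibitem[Cochran(1977)]{Cochran} Cochran, W. G. (1977).
\textit{Sampling Techniques}, 3rd edn. Wiley.
\bibitem[Durrett(2019)]{Durrett} Durrett, R. (2019).
\textit{Probability: Theory and Examples}, 5th edn. Cambridge University Press.
\bibitem[Gronsbell et~al.(2024)]{Gronsbell} Gronsbell, J., Gao, J., McCaw, Z. R.,
Shi, Y. and Cheng, D. (2024). Another look at statistical inference with machine
learning-imputed data. arXiv:2411.19908.
\bibitem[Guo et~al.(2021)]{Guo} Guo, W., Wang, S., Ding, P., Wang, Y. and Jordan,
M. I. (2021). Multi-source causal inference using control variates.
arXiv:2103.16689.
\bibitem[H\'ajek and \v{S}id\'ak(1967)]{HS} H\'ajek, J. and \v{S}id\'ak, Z. (1967).
\textit{Theory of Rank Tests}. Academic Press.
\bibitem[Le~Cam(1960)]{LeCam} Le Cam, L. (1960). An approximation theorem for the
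Poisson binomial distribution. \textit{Pacific J. Math.} 10, 1181--1197.
\bibitem[Penrose and Yukich(2003)]{PY} Penrose, M. D. and Yukich, J. E. (2003).
Weak laws of large numbers in geometric probability.
\textit{Ann. Appl. Probab.} 13, 277--303.
\bibitem[Robins et~al.(1994)]{RRZ} Robins, J. M., Rotnitzky, A. and Zhao, L. P.
(1994). Estimation of regression coefficients when some regressors are not always
observed. \textit{J. Amer. Statist. Assoc.} 89, 846--866.
\bibitem[Stone(1977)]{Stone} Stone, C. J. (1977). Consistent nonparametric
regression. \textit{Ann. Statist.} 5, 595--620.
\bibitem[Yang and Ding(2020)]{YD} Yang, S. and Ding, P. (2020). Combining multiple
observational data sources to estimate causal effects.
\textit{J. Amer. Statist. Assoc.} 115, 1540--1554. arXiv:1801.00802.
\bibitem[Zou et~al.(2026)]{Zou} Zou, R., Witten, D. and Williamson, B. (2026).
Generalized prediction-powered inference, with application to binary classifier
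evaluation. arXiv:2602.10332.
\end{thebibliography}

\newpage
\begin{center}\textbf{\Large Supplementary material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Besides Slutsky's lemma, Sections \ref{s:main} and \ref{s:props} use two textbook
facts \citep[Chapter 3]{Durrett}. The first is Taylor's formula: a centered random
vector $W$ with covariance matrix $\Omega$ satisfies
\begin{equation}\label{e:taylor}
E\exp(\ii u^\T W)=\exp\{-u^\T\Omega u/2+o(|u|^2)\}\qquad(u\to0).
\end{equation}
The second is L\'evy's continuity theorem: pointwise convergence of characteristic
functions to that of a given law implies convergence in distribution to that law.

\section{Proof of Theorem \ref{t:main}}\label{s:main}

By \eqref{e:lin} and $n_2\le n_1$, the left side of \eqref{e:joint} is $T+o_P(1)$,
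where
\[
T=n_2^{-1/2}\sum\begin{pmatrix}I_j\psi_j\\(I_j-r)\phi_j\end{pmatrix}.
\]
Fix $(s,t)\in\mathbb R\times\mathbb R^L$. Its inner product with $T$ is
$\sum u_j^\T W_j$, where the vectors $W_j=(\psi_j,\phi_j)$ are IID and centered,
with covariance matrix $\Omega$, say, and $u_j=n_2^{-1/2}(I_js,\,(I_j-r)t)$. We
have $\max_j|u_j|\to0$, and \eqref{e:key} shows that
$\sum|u_j|^2=s^2+(1-r)|t|^2$ is bounded. The remainders in \eqref{e:taylor} at the
points $u_j$ therefore add up to $o(1)$. By independence and \eqref{e:key},
\begin{align*}
E\exp\Big(\ii\sum u_j^\T W_j\Big)
&=\exp\Big\{-\tfrac12\sum u_j^\T\Omega u_j+o(1)\Big\}\\
&\to\exp\Big[-\tfrac12\big\{s^2\var(\psi)+2(1-\rho)s\,t^\T\cov(\phi,\psi)
+(1-\rho)t^\T\var(\phi)t\big\}\Big].
\end{align*}
This is the characteristic function of the stated normal law. \hfill$\square$

\section{Proofs of Propositions \ref{p:gain} and \ref{p:multi}}\label{s:props}

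For Proposition \ref{p:gain}, multiply \eqref{e:joint} by the row vector
$(1,-\hat\Gamma^\T\hat V^{-1})$. By Slutsky's lemma, the limit is centered normal
with variance $v_2-2\Gamma^\T V^{-1}\Gamma+\Gamma^\T V^{-1}\Gamma$. Consistency
follows, and $\Gamma^\T V^{-1}\Gamma>0$ for $\Gamma\ne0$ because $V$ is positive
definite. \hfill$\square$

For Proposition \ref{p:multi}, repeat Section \ref{s:main}, giving $\phi_j^{(d)}$
the weight $a_{dj}=I_j-r_d1(j\in\cS_{1,d})$, where $r_d=n_2/n_{1,d}$. Again
$|a_{dj}|\le1$, and \eqref{e:key} becomes
\[
\sum I_ja_{dj}=n_2(1-r_d),\qquad
\sum a_{dj}a_{d'j}=n_2(1-r_d-r_{d'})+r_dr_{d'}|\cS_{1,d}\cap\cS_{1,d'}|.
\]
After division by $n_2$, these tend to the stated factors. \hfill$\square$

\section{Lemmas for the match counts}

Assumptions \ref{a:srs} and \ref{a:mat} hold from here on. In each matching space,
partition the nonzero vectors into finitely many cones of positive volume, so that
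any two vectors in one cone form an angle below $\pi/3$. If $y$ and $z$ share a
cone and $|y|\le|z|$, then $|z-y|^2<|z|^2+|y|^2-|y||z|\le|z|^2$. Placing the
origin at unit $j$, we obtain the following property. Ties in distance have
probability zero.
\begin{quote}
(C) A unit $l$ can use $j$ as a match only if its cone contains fewer than $M$
units with treatment $A_j$ that are nearer to $j$ than $l$ is.
\end{quote}

\begin{lemma}\label{l:mom}
Each moment of $w_{kj}$ is bounded uniformly in $k$, $j$, $n_1$ and $n_2$.
\end{lemma}

\noindent\textit{Proof.} Condition on $A_j$ and on the matching variables of all
units. The other treatments are independent, and each equals $A_j$ with
probability at least $c$. List the units in a cone by their distance from $j$. By
(C), the number that use $j$ is stochastically at most the number of
Bernoulli$(c)$ trials needed for $M$ successes. That variable has all moments, and
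the number of cones is fixed. \hfill$\square$

\medskip
Write $Z=(A,X,U)$, $w=(w_0,w_1,w_2)$ and $e_a(X)=P(A=a\mid X)$. If $\rho=0$, omit
the coordinate $w_1$ and the units outside $\cS_2$ from the next lemma and its
proof.

\begin{lemma}\label{l:lln}
There is a vector $w^*=(w_0^*,w_1^*,w_2^*)$, defined jointly with $Z$, such that
$\av{g(w)h(Z)}$ exists and equals $E\{g(w^*)h(Z)\}$ for every polynomial $g$ and
bounded measurable $h$. Given $Z$:
\begin{itemize}
\item[(a)] $w_0^*$ is independent of $(w_1^*,w_2^*)$, and the law of this pair
does not depend on $U$;
\item[(b)] $w_1^*$ and $w_2^*$ have a common law, which does not depend on $\rho$
and has mean $1/e_A(X)$;
\item[(c)] if $0<\rho<1$, then $w_1^*\ne w_2^*$ with positive probability.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} First, we construct $w^*$. Let $f_b(x,u)$ and $f_b(x)$ be
the densities of the measures $P\{A=b,(X,U)\in\cdot\}$ and $P(A=b,X\in\cdot)$. All
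four are positive at almost every value of $Z$. Given $Z=(a,x,u)$, take
independent homogeneous Poisson processes, for $b=0,1$:
\begin{itemize}
\item $\Pi_{0b}$ on $\mathbb R^{p+q}$, with intensity $f_b(x,u)$;
\item $\Pi_{2b}$ on $\mathbb R^p$, with intensity $f_b(x)$;
\item $\Pi'_b$ on $\mathbb R^p$, with intensity $(1/\rho-1)f_b(x)$.
\end{itemize}
The first two represent validation units with treatment $b$, and the third
represents the remaining units. Put $\Pi_{1b}=\Pi_{2b}\cup\Pi'_b$. Let $K_k^*$
count the points of $\Pi_{k,1-a}$ that have the origin among their $M$ nearest
points in $\Pi_{ka}\cup\{0\}$, and put $w_k^*=1+K_k^*/M$.

Part (a) holds by construction. The pair $(\Pi_{10},\Pi_{11})$ has the law of a
dilation of $(\Pi_{20},\Pi_{21})$, and dilations preserve match counts. A point
$z\in\Pi_{2,1-a}$ is counted exactly when the ball of radius $|z|$ about $z$ holds
fewer than $M$ points of $\Pi_{2a}$. Integrating over $z$, and changing variables
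to the expected number $\lambda$ of such points, gives
\[
E(K_2^*\mid Z)=\frac{f_{1-a}(x)}{f_a(x)}\int_0^\infty
P\{\mathrm{Poisson}(\lambda)<M\}\,d\lambda=M\,\frac{f_{1-a}(x)}{f_a(x)}.
\]
This proves (b).

Call a unit \emph{shielded at radius $R$} if, in both matching spaces, every cone
at that unit contains $M$ validation units with its treatment within distance
$R/2$. By (C), only units within $R/2$ can then use it as a match. All three of its
counts are thus determined by the units within distance $R$. In the Poisson model,
the origin is almost surely shielded at some finite radius $R$. Condition on the
validation processes. If $0<\rho<1$, then with positive probability $\Pi'_a$ has no
point within distance $R$, while $\Pi'_{1-a}$ has exactly one, and that point is
nearer to the origin than to $\Pi_{2a}$. On this event $K_1^*=K_2^*+1$, which
proves (c).

Second, we find the joint limit for two validation units, labeled $1$ and $2$.
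Condition on $Z_1$ and $Z_2$. Almost surely $X_1\ne X_2$, and the covariates of
both units are Lebesgue points of the four densities. Fix $R$, and give unit
$j=1,2$ two windows in $\mathbb R^{p+q}$: the ball of radius $Rn_2^{-1/(p+q)}$ about
$(X_j,U_j)$, and the slab $\{(x,u):|x-X_j|\le Rn_2^{-1/p}\}$. Each window has
probability $O(1/n_2)$, and windows of different units are eventually disjoint.
The ball and slab of one unit meet in a vanishing fraction of the volume of the
ball. By the Lebesgue point property, this overlap has probability $o(1/n_2)$.

We use two bounds in total variation. The restriction of $m$ IID points with law
$F$ to a set $B$ is within $mF(B)^2$ of a Poisson process with mean measure $mF$ on
$B$. Indeed, this bound holds for the numbers of points \citep{LeCam}, and given
their number the points have the same law in both models. Also, two Poisson
processes are within the $L^1$ distance of their intensities, as one sees by
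coupling them through the minimum of the intensities.

Apply the first bound to the union of the four windows, separately for the other
validation units and for the units outside $\cS_2$. In both cases $m=O(n_2)$, so
the error is $O(1/n_2)$. The overlaps are empty with probability tending to one,
and after their removal the Poisson processes in the four windows are independent.
Center each window, rescale it to radius $R$, and discard the coordinate $u$ in the
slabs. By the Lebesgue point property, the intensities converge in $L^1$ to the
constants listed above. The contents of the windows therefore converge in total
variation to two independent Poisson models, for $Z_1$ and $Z_2$, restricted to
radius $R$.

Shielding at rescaled radius $R$ is determined by these contents, and so are the
counts when it occurs. Its limiting probability tends to one as $R\to\infty$.
Hence the weight vectors of the two units converge in conditional law to
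independent vectors, distributed as $w^*$ given $Z=Z_1$ and given $Z=Z_2$.

Third, put $G_j=g(w_{0j},w_{1j},w_{2j})h(Z_j)$. Averaging over $(Z_1,Z_2)$ shows that
$(G_1,G_2)$ converges in law to two independent copies of $G^*=g(w^*)h(Z)$. Lemma
\ref{l:mom} gives uniform integrability, so $E(G_1)\to E(G^*)$,
$\var(G_1)=O(1)$ and $\cov(G_1,G_2)\to0$. The $G_j$ with $j\in\cS_2$ are
exchangeable, and Chebyshev's inequality completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{t:mat}}

First, we find the counterpart of \eqref{e:key}. Set $w_{0j}=w_{2j}=0$ outside
$\cS_2$, and let $b_j=w_{2j}-rw_{1j}$. For bounded $h_j=h(Z_j)$, we claim that, in
probability,
\begin{equation}\label{e:keymat}
\begin{gathered}
n_2^{-1}\sum I_jb_jh_j\to(1-\rho)\av{w_2h},\qquad
n_2^{-1}\sum w_{0j}b_jh_j\to(1-\rho)\av{w_0w_2h},\\
n_2^{-1}\sum b_j^2h_j\to
\Lambda(h):=(1-\rho)\av{w_2^2h}+\rho\av{(w_2-w_1)^2h}.
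\end{gathered}
\end{equation}
Suppose that $\rho>0$. Lemma \ref{l:lln}(a) and (b) give $\av{w_1h}=\av{w_2h}$,
$\av{w_0w_1h}=\av{w_0w_2h}$ and $\av{w_1^2h}=\av{w_2^2h}$. The first two limits
follow. For the third, write
\[
n_2^{-1}\sum b_j^2h_j=n_2^{-1}\sum_{j\in\cS_2}(w_{2j}^2-2rw_{1j}w_{2j})h_j
+r\,n_1^{-1}\sum w_{1j}^2h_j .
\]
Lemma \ref{l:lln}, with $\cS_1$ in the role of the validation sample, shows that
$n_1^{-1}\sum w_{1j}^2h_j\to\av{w_2^2h}$. The limit is thus
$(1+\rho)\av{w_2^2h}-2\rho\av{w_1w_2h}=\Lambda(h)$. If $\rho=0$, every term
containing $w_1$ is $O_P(r)$ by Lemma \ref{l:mom}, and \eqref{e:keymat} holds with
$\Lambda(h)=\av{w_2^2h}$.

Second, we reveal the data in three stages. Let $\cF_0$ be trivial, and let
$\cF_1$, $\cF_2$ and $\cF_3$ be generated by the values of $(A,X)$, $(A,X,U)$ and
$(A,X,U,Y)$ on all of $\cS_1$. Then $b_j$ is $\cF_1$-measurable and $w_{0j}$ is
$\cF_2$-measurable. Fix real $s$ and $t$, and put
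$\bar\delta=E\{\delta(X,U)\mid A,X\}$. By \eqref{e:mat}, the inner product of
$(s,t)$ with the left side of \eqref{e:joint} is $T_1+T_2+T_3+o_P(1)$, where
$T_k=n_2^{-1/2}\sum\xi_{kj}$ and
\begin{align*}
\xi_{1j}&=sI_j\bar\delta_j+t(I_j-r)\delta(X_j),\\
\xi_{2j}&=sI_j\{\delta(X_j,U_j)-\bar\delta_j\}
+tb_j(2A_j-1)\{\mu_{A_j}(X_j,U_j)-\mu_{A_j}(X_j)\},\\
\xi_{3j}&=(sw_{0j}+tb_j)(2A_j-1)\{Y_j-\mu_{A_j}(X_j,U_j)\}.
\end{align*}
The $\xi_{kj}$ are $\cF_k$-measurable. Given $\cF_{k-1}$, they are centered and
independent over $j$. All conditional means and variances of $Y$ are bounded by
Assumption \ref{a:mat}. Hence \eqref{e:key}, \eqref{e:keymat} and Lemma
\ref{l:lln} give $\var(T_k\mid\cF_{k-1})\to Q_k$ in probability, where
\begin{align*}
Q_1&=s^2\var(\bar\delta)+2st(1-\rho)\cov\{\delta(X,U),\delta(X)\}
+t^2(1-\rho)\var\{\delta(X)\},\\
Q_2&=s^2E[\{\delta(X,U)-\bar\delta\}^2]+2st(1-\rho)\av{(2A-1)w_2\kappa_A(X)}\\
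&\qquad+t^2\Lambda[\var\{\mu_A(X,U)\mid A,X\}],\\
Q_3&=s^2\av{w_0^2\sigma_A^2(X,U)}+2st(1-\rho)\av{w_0w_2\sigma_A^2(X,U)}
+t^2\Lambda\{\sigma_A^2(X,U)\}.
\end{align*}
By Lemma \ref{l:lln}(b),
$\av{(2A-1)w_2\kappa_A(X)}=E\{\kappa_1(X)-\kappa_0(X)\}$. By Lemma
\ref{l:lln}(a), $\Lambda(h)=\Lambda\{E(h\mid A,X)\}$, so the law of total variance
combines the two terms in $\Lambda$ into $t^2\Lambda\{\sigma_A^2(X)\}$. Therefore
\[
Q_1+Q_2+Q_3=s^2v_2+2st\,\Gamma+t^2V .
\]

Third, we prove normality. A centered variable $\xi$ satisfies
$|Ee^{\ii\xi}-e^{-\var(\xi)/2}|\le E|\xi|^3$. This follows by expanding to second
order the characteristic functions of $\xi$ and of a centered normal variable with
the same variance. Products of complex numbers of modulus at most one differ by at
most the sum of the moduli of the differences of their factors. Thus
\[
E\left|E(e^{\ii T_k}\mid\cF_{k-1})-e^{-\var(T_k\mid\cF_{k-1})/2}\right|
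\le n_2^{-3/2}\sum E|\xi_{kj}|^3=O(n_2^{-1/2}),
\]
because Lemma \ref{l:mom} and Assumption \ref{a:mat} bound $E|\xi_{kj}|^3$ by a
constant times $I_j+r$, and $\sum(I_j+r)=2n_2$. It follows that
$E(e^{\ii T_k}\mid\cF_{k-1})\to e^{-Q_k/2}$ in $L^1$. Conditioning on $\cF_2$ and
then on $\cF_1$ yields
\[
Ee^{\ii(T_1+T_2+T_3)}\to e^{-(Q_1+Q_2+Q_3)/2},
\]
and the continuity theorem gives \eqref{e:joint}.

Finally, for $0<\rho<1$ we have
$\Delta_V=\rho E\{(w_2^*-w_1^*)^2\sigma_A^2(X)\}$. By Lemma \ref{l:lln}(c), this is
positive whenever $E\{\sigma_A^2(X)\}>0$. \hfill$\square$

\end{document}
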